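# Aggregated estimating equation estimation: a one-variable proof of asymptotic equivalence

Claude

*Autonomous unpublished manuscript*

Lin and Xi (2011) combined the roots of an estimating equation on $K$ subsets of size $n$ into an aggregated estimating equation (AEE) estimator. Their main theorem states that it is asymptotically equivalent to the estimator from the entire data set. It assumes bounded second derivatives, positive definite weights, a polynomial tail bound for the roots, and sufficiently slow growth of $K$.

We prove this theorem for the same range of $K$, using only part of its hypotheses. The proof applies Taylor's formula once, to a real function that vanishes at both ends of the unit interval, and finishes with a union bound. It needs no remainder vectors and no estimate of an inverse matrix. For quasi-likelihood estimation with a smooth increasing mean function, a bounded fixed design that is uniformly nondegenerate in each subset, and bounded variances, the same argument gives equivalence whenever $K=o(n)$.

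**Keywords and phrases:** Massive data sets, Estimating equation, Aggregation, Asymptotic equivalence, Quasi-likelihood.

## 1. INTRODUCTION

When a data set is too large to be analyzed at once, it is natural to analyze its parts separately and combine the results. For linear regression this can be done without loss [2]. For a general estimating equation (EE), Lin and Xi [7] proposed averaging the subset estimates, with the negative derivatives of the subset equations as weights. Their AEE estimator underlies methods for online updating [12], and the same formula is used in federated inference [8]. Its justification is their main theorem [7, Theorem 4.2]: under smoothness, definiteness and tail conditions, and for slowly growing $K$, the AEE and EE estimators differ by $o_p(N^{-1/2})$, where $N=nK$.

The proof in [7] expands every coordinate of every subset equation and collects the remainders into vectors. It then solves for the error and bounds the norm of the resulting inverse matrix. The closest other argument we know comes from the study of incremental Newton methods [6, 9]. Kovalev, Mishchenko and Richtárik [6, Lemma 1] prove an inequality that contains our Theorem 4.1 for gradients of strongly convex functions with Lipschitz Hessians. They too solve for the error, bound an inverse matrix and estimate one vector remainder per summand.

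In this paper we replace these steps by an observation about one real function. Move all the subset estimates simultaneously along straight lines to the EE estimate. Add the subset estimating functions along the way, and take the inner product with the error of the AEE estimator. The resulting function is zero at the start and zero at the end. Its initial slope is a positive definite quadratic form in the error. A function with small curvature cannot start steeply and return to zero, so the error is small.

The use of a quadratic remainder and a union bound is due to Lin and Xi. Taking an inner product to reach a one-variable mean value theorem is a textbook device [11, Theorem 5.19]. Our contribution is the choice of the function, which we have not seen elsewhere, and the shorter proof that it gives. No result of the papers cited is used in our proofs.

Section 2 shows the idea in linear regression, and Section 3 defines the AEE estimator. Section 4 states the main theorem, Section 5 treats quasi-likelihood estimation, and Section 6 concludes. The Appendix contains the proofs.

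## 2. AGGREGATION FOR LINEAR REGRESSION

Let the $k$th subset have response vector $y_k$ and design matrix $X_k$ of full column rank. Put $M_k(\beta)=X_k^T(y_k-X_k\beta)$ and $A_k=X_k^TX_k$. Let $\hat\beta_k$ and $\hat\beta$ be the least squares estimates from the $k$th subset and from all the data. It is known [2] that $\tilde\beta=(\sum_kA_k)^{-1}\sum_kA_k\hat\beta_k$ equals $\hat\beta$. We check this in a way that extends to nonlinear equations.

Put $d=\tilde\beta-\hat\beta$ and
$$g(t)=\sum_{k=1}^K d^TM_k\big((1-t)\hat\beta_k+t\hat\beta\big).$$
The normal equations of the subsets give $g(0)=0$, and those of the entire data set give $g(1)=0$. Since $g$ is affine, its slope is zero. That slope is $d^T(\sum_kA_k)d$, so $d=0$. For a nonlinear equation, the only change is that the slope is bounded by the curvature of $g$.

## 3. THE AEE ESTIMATOR

Let $\psi(z,\beta)\in\mathbb R^p$ be a score function for a parameter $\beta\in\mathbb R^p$ with true value $\beta_0$. The observations are divided into $K$ subsets $\{z_{k1},\dots,z_{kn}\}$. Write
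$$M_k(\beta)=\sum_{i=1}^n\psi(z_{ki},\beta),\qquad M(\beta)=\sum_{k=1}^KM_k(\beta).$$
The EE estimator $\hat\beta_N$ and the subset estimators $\hat\beta_{nk}$ satisfy
$$M(\hat\beta_N)=0,\qquad M_k(\hat\beta_{nk})=0,\quad k=1,\dots,K.\tag{1}$$
Put $A_k=-\partial M_k(\hat\beta_{nk})/\partial\beta$ and $A=\sum_kA_k$. The AEE estimator $\tilde\beta_{NK}$ of [7] is defined by
$$A\tilde\beta_{NK}=\sum_{k=1}^KA_k\hat\beta_{nk}.\tag{2}$$

Throughout, $p$ is fixed, limits are taken as $n\to\infty$, and $K$ may depend on $n$. We use the Euclidean norm for vectors and the operator norm for matrices.

## 4. ASYMPTOTIC PROPERTIES

The main theorem of [7] assumes five conditions, labeled (C1), (C2), (C4), (C5) and (C6). We keep these labels and mark a weakened condition with a prime. All constants are independent of $n$ and $K$.

**(C1)** The function $\psi$ is measurable in $z$ and twice continuously differentiable in $\beta$.

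**(C4′)** For some $\lambda>0$, we have $v^TAv\ge\lambda N\|v\|^2$ for all $v\in\mathbb R^p$.

**(C5)** There are a ball $U$ centered at $\beta_0$ and a constant $C_2$ such that $\|\partial^2\psi_j(z_{ki},\beta)/\partial\beta\,\partial\beta^T\|\le C_2$ for all $\beta\in U$ and all $j,k,i$.

**(C6′)** There are $\alpha\in(1/4,1/2)$ and $C_0>0$ such that
$$P(\|\hat\beta-\beta_0\|>m^{-\alpha})\le C_0m^{2\alpha-1}$$
for $(\hat\beta,m)=(\hat\beta_N,N)$ and for $(\hat\beta,m)=(\hat\beta_{nk},n)$, $k=1,\dots,K$.

Condition (C4) of [7] requires $\Lambda_1\le n^{-1}A_k\le\Lambda_2$ as quadratic forms for every $k$, with $\Lambda_1,\Lambda_2$ positive definite. Summing the lower bounds gives (C4′), with $\lambda$ the smallest eigenvalue of $\Lambda_1$. Condition (C6), which [7] applies to the same $K+1$ estimators, requires $P(m^\alpha\|\hat\beta-\beta_0\|>\eta)\le C_\eta m^{2\alpha-1}$ for every $\eta>0$. Condition (C6′) is the case $\eta=1$. Condition (C2), on the definiteness of the derivatives of $\psi$, is not needed.

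Under (C4′) the matrix $A$ has trivial kernel, so (2) has a unique solution. The matrices $A_k$ need not be symmetric. Put $L=\sqrt p\,C_2$.

**Theorem 4.1.** *Assume (C1). At any sample point at which (C4′) and (C5) hold and $\hat\beta_N,\hat\beta_{n1},\dots,\hat\beta_{nK}$ lie in $U$,*
$$\|\tilde\beta_{NK}-\hat\beta_N\|\le\frac{L}{2\lambda K}\sum_{k=1}^K\|\hat\beta_{nk}-\hat\beta_N\|^2.\tag{3}$$

This gives the last assertion of [7, Theorem 4.1] for estimates in $U$. Under (C1), (C4′) and (C5), it also shows that the AEE estimator is strongly consistent if $K$ is bounded and the $K+1$ estimators in (1) are strongly consistent. The main theorem follows by a union bound.

**Theorem 4.2** (Lin and Xi). *Assume (C1), (C4′), (C5) and (C6′). If $K=O(n^\gamma)$ with $0<\gamma<\min\{1-2\alpha,\,4\alpha-1\}$, then for every $\delta>0$,*
$$P\big(\sqrt N\,\|\tilde\beta_{NK}-\hat\beta_N\|>\delta\big)\to0.$$

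The hypotheses of [7, Theorem 4.2] imply those above, and the range of $\gamma$ and the conclusion are the same. Because (3) holds pointwise, it is also enough that (C4′) and (C5) hold with probability tending to one.

## 5. THE AGGREGATED QLE

Let $y_1,\dots,y_N$ be independent with $E(y_i)=\mu(x_i^T\beta_0)$, and put $\varepsilon_i=y_i-E(y_i)$ and $\sigma_i^2=\operatorname{Var}(y_i)$. The quasi-likelihood estimator (QLE) has score function $\psi=\{y-\mu(x^T\beta)\}x$. The conditions of [7] for this model are as follows, with constants $b,c>0$.

**(B1)** The function $\mu$ is twice continuously differentiable, and $\dot\mu>0$.

**(B2)** The $x_{ki}$ are nonrandom, $\|x_{ki}\|\le b$, and $\sum_{i=1}^nx_{ki}x_{ki}^T\ge cnI_p$ for every $k$ and $n$.

**(B3)** We have $\sigma_i^2\le b$ for every $i$.

Lin and Xi verify (C6) with a lemma on smooth injections from [1]. They then obtain asymptotic normality from a Bahadur representation in [5]. With (3) in hand, Markov's inequality for a single random variable can replace (C6), and neither outside result is needed. Estimators may be defined arbitrarily when they do not exist.

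**Theorem 5.1.** *Under (B1)–(B3), there is a constant $C$ such that, for every $\delta>0$, the following holds with probability at least $1-CK/n-C\delta^{-1}\sqrt{K/n}$: each equation in (1) has a unique root, and $\sqrt N\,\|\tilde\beta_{NK}-\hat\beta_N\|\le\delta$. In particular, the two estimators are asymptotically equivalent if $K=o(n)$.*

**Theorem 5.2.** *Assume (B1)–(B3), $\inf_i\sigma_i^2>0$, and $\sup_iE|\varepsilon_i|^r<\infty$ for some $r>2$. Put $\Sigma_N=\sum_i\sigma_i^2x_ix_i^T$ and $D_N=\sum_i\dot\mu(x_i^T\beta_0)x_ix_i^T$. If $K=o(n)$, then*
$$\Sigma_N^{-1/2}D_N(\tilde\beta_{NK}-\beta_0)\xrightarrow{d}\mathcal N(0,I_p).$$

These conclusions appear in [7, Theorem 5.2] for $K=O(n^\gamma)$ with $\gamma<\min\{1-2\alpha,4\alpha-1\}$, which forces $\gamma<1/3$. Our condition $K=o(n)$ is the same as $K=o(\sqrt N)$. This threshold is familiar for averaged estimators and related combinations [10, 13, 14], and we claim no priority for it. The bias caused by estimated weights is studied in [4].

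## 6. CONCLUSIONS AND DISCUSSIONS

We have proved the equivalence theorem of Lin and Xi with one scalar Taylor formula and one event. Each of the last three hypotheses has a single role. Condition (C4′) bounds the initial slope from below, (C5) bounds the curvature from above, and (C6′) makes the line segments short.

The condition $K=o(n)$ for equivalence in Theorem 5.1 cannot be relaxed under (B1)–(B3) alone. Take $p=1$, $x_i=1$ and $\mu=\exp$, and let $y_i$ equal $1/2$ or $3/2$ with equal probabilities. Let $\bar y_k$ and $\bar y$ be the subset and overall means, so that $\hat\beta_{nk}=\log\bar y_k$ and $A_k=n\bar y_k$. The function $f(y)=y\log y$ has $f''\ge2/3$ on $[1/2,3/2]$. Hence
$$\tilde\beta_{NK}-\hat\beta_N=\frac{K^{-1}\sum_kf(\bar y_k)-f(\bar y)}{\bar y}\ge\frac29V,\qquad V=\frac1K\sum_{k=1}^K(\bar y_k-\bar y)^2.$$
The variables $\sqrt n(\bar y_k-1)$ are independent, with mean zero, variance $1/4$ and bounded fourth moments. By Chebyshev's inequality, $nV\to1/4$ in probability when $K\to\infty$. In that case $\sqrt N(\tilde\beta_{NK}-\hat\beta_N)\ge\sqrt{K/n}\,\{1/18+o_p(1)\}$, so equivalence fails along any subsequence on which $K/n$ stays away from zero.

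## APPENDIX A. PROOFS

The first two proofs together form the complete proof of the main theorem.

*Proof of Theorem 4.1.* Put $d=\tilde\beta_{NK}-\hat\beta_N$, $h_k=\hat\beta_N-\hat\beta_{nk}$, and
$$g(t)=\sum_{k=1}^Kd^TM_k(\hat\beta_{nk}+th_k),\qquad0\le t\le1.$$
By (1), $g(0)=g(1)=0$, so Taylor's formula gives $g'(0)=-g''(\tau)/2$ for some $\tau\in(0,1)$. By (2), $g'(0)=-d^T\sum_kA_kh_k=d^TAd$. The points $\hat\beta_{nk}+\tau h_k$ lie in the ball $U$, and $\sum_j|d_j|\le\sqrt p\,\|d\|$. Hence (C4′) and (C5) give
$$\lambda N\|d\|^2\le g'(0)=-\tfrac12g''(\tau)\le\tfrac12Ln\|d\|\sum_{k=1}^K\|h_k\|^2.$$
Since $N=nK$, this is (3). □

*Proof of Theorem 4.2.* By (C6′) and $N\ge n$, all $K+1$ estimators in (1) lie within $n^{-\alpha}$ of $\beta_0$, except on an event of probability at most
$$C_0(K+1)n^{2\alpha-1}=O(n^{\gamma+2\alpha-1})\to0.$$
Outside that event, for large $n$, they lie in $U$ and within $2n^{-\alpha}$ of one another. Then (3) gives
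$$\sqrt N\,\|\tilde\beta_{NK}-\hat\beta_N\|\le\frac{2L}{\lambda}\sqrt{nK}\,n^{-2\alpha}=O\big(n^{(\gamma+1-4\alpha)/2}\big)\to0.\qquad\square$$

*Proof of Theorem 5.1.* Let $U$ be the closed unit ball centered at $\beta_0$. For $\beta\in U$ we have $|x_i^T\beta|\le R=b(\|\beta_0\|+1)$. Thus (C5) holds with $C_2=b^3\max_{|t|\le R}|\ddot\mu(t)|$. With $\lambda=c\min_{|t|\le R}\dot\mu(t)>0$, we also have
$$-\frac{\partial M_k(\beta)}{\partial\beta}=\sum_{i=1}^n\dot\mu(x_{ki}^T\beta)x_{ki}x_{ki}^T\ge\lambda nI_p,\qquad\beta\in U.\tag{4}$$
Define
$$s_k=\frac{M_k(\beta_0)}{\lambda n},\qquad s=\frac{M(\beta_0)}{\lambda N}=\frac1K\sum_{k=1}^Ks_k,\qquad S=\sum_{k=1}^K\|s_k\|^2.$$
Then $\|s\|^2\le S/K$. With $\kappa=b^3/\lambda^2$, independence gives $E(S)\le\kappa K/n$ and $E\|s\|^2\le\kappa/N$.

Suppose that $S<1$. We locate the roots by the standard concavity argument (see, for example, [3]). The function $M_k$ is the gradient of
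$$\ell_k(\beta)=\sum_{i=1}^n\Big\{y_{ki}x_{ki}^T\beta-\int_0^{x_{ki}^T\beta}\mu(t)\,dt\Big\},$$
which is strictly concave on $\mathbb R^p$ by (B1) and (B2). For $\|h\|\le1$, the mean value theorem and (4) give
$$h^TM_k(\beta_0+h)\le\lambda n\|h\|\,(\|s_k\|-\|h\|).\tag{5}$$
The right side is negative when $\|h\|=1$. The maximum of $\ell_k$ over $U$ is therefore attained in the interior, at a root $\hat\beta_{nk}$ of $M_k$. This root is unique by strict concavity, and (5) shows that $\|\hat\beta_{nk}-\beta_0\|\le\|s_k\|$. The same argument applied to $M$ gives a unique root with $\|\hat\beta_N-\beta_0\|\le\|s\|$.

All the roots now lie in $U$, so (4) implies (C4′). By (3),
$$\sqrt N\,\|\tilde\beta_{NK}-\hat\beta_N\|\le\frac{L\sqrt N}{\lambda K}\big(S+K\|s\|^2\big)\le\frac{2L}{\lambda}\sqrt{\frac nK}\,S.$$
By Markov's inequality, $P(S\ge1)\le\kappa K/n$, and the last expression exceeds $\delta$ with probability at most $2L\kappa(\lambda\delta)^{-1}\sqrt{K/n}$. □

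*Proof of Theorem 5.2.* We keep the notation of the preceding proof and work on $\{S<1\}$, whose probability tends to one. Put $h=\hat\beta_N-\beta_0$. Taylor's formula for $t\mapsto u^TM(\beta_0+th)$, applied for each unit vector $u$, gives
$$\|D_Nh-M(\beta_0)\|\le\tfrac12LN\|h\|^2\le\tfrac12LN\|s\|^2=O_p(1).$$
Since $\|D_N\|=O(N)$, Theorem 5.1 yields
$$D_N(\tilde\beta_{NK}-\beta_0)=M(\beta_0)+o_p(\sqrt N).$$
Moreover, $\Sigma_N\ge cN(\inf_i\sigma_i^2)I_p$, so $\|\Sigma_N^{-1/2}\|=O(N^{-1/2})$. It remains to show that $\Sigma_N^{-1/2}M(\beta_0)$ is asymptotically standard normal.

For a unit vector $u$, write $u^T\Sigma_N^{-1/2}M(\beta_0)=\sum_ia_i\varepsilon_i$, where $a_i=u^T\Sigma_N^{-1/2}x_i$. This sum has mean zero and variance one, and $\max_i|a_i|=O(N^{-1/2})$. Hence $\sum_iE|a_i\varepsilon_i|^r=O(N^{1-r/2})\to0$. Lyapunov's central limit theorem and the Cramér–Wold device complete the proof. □
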